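# The Price of Forgetting: How much regret Nostalgic Adam must pay to forget its initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nostalgic Adam (NosAdam) obtains $O(\sqrt T)$ regret by giving large weights to old gradients. Its authors observed that this makes it sensitive to the initial point. We ask whether other weights can remove the sensitivity, using linear classification on separable data as the test. On two data points, every weight sequence covered by the NosAdam theorem yields a limiting classifier that depends on the initial point, and whose margin can be an arbitrarily small fraction of the optimum. For step sizes $\alpha t^{-s}$ with $1/4<s<1$ and decay rates $\beta_{2,t}=1-t^{-c}$, we prove that the initial point is forgotten if and only if $3c\le 1+2s$. We then show that, among regular monotone schedules, forgetting costs regret $T^{3/4}$, and $T^{5/6}$ with the usual step size $\alpha/\sqrt t$. Both exponents are optimal. The results hold in discrete time, for every momentum parameter, and for the logistic and exponential losses.

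## 1 Introduction

Adaptive first-order methods divide a gradient estimate by the square root of an average of past squared gradients. With coordinate-wise operations and $m_0=0$, a large family of them can be written as

$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\frac1{B_t}\sum_{k=1}^t b_kg_k^2,\qquad x_{t+1}=x_t-\alpha_t\frac{m_t}{\sqrt{v_t}}. \tag{1}
$$

Here $g_t$ is the gradient at $x_t$, $\alpha_t>0$, $b_1>0$, $b_k\ge0$ and $B_t=\sum_{k\le t}b_k$. On a constrained domain, each step is followed by the projection weighted by $\sqrt{v_t}$. This is Adam [2] with the time-varying decay rate $\beta_{2,t}=B_{t-1}/B_t$. We write $\theta_t=1-\beta_{2,t}=b_t/B_t$ and call $(\alpha_t,\theta_t)$ the *schedule*.

With constant $\beta_2$, Adam can have linear regret [3]. Huang, Wang and Dong [1] proposed NosAdam as a remedy. They take $\alpha_t=\alpha/\sqrt t$ and require $B_t/t$ to be non-increasing. Their regret bound is $O(\sqrt T)$ for weights such as $b_k=k^{-\gamma}$ with $0\le\gamma<1$, under decaying momentum. In Section 4 of their paper they also report a drawback, supported by a numerical example: NosAdam can suffer more than Adam from a poor initial point.

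One might hope to keep the regret bound and remove the drawback by choosing the weights better. We show that no regular schedule does this, and we determine the exponent of the regret that must be accepted instead. Our test problem is separable classification. There the iterates tend to infinity, so any effect of the initial point on their limiting direction is permanent. For $\alpha_t=\alpha/\sqrt t$ and $\beta_{2,t}=1-t^{-c}$, our results give the following picture, in which $c=1$ is NosAdam with equal weights.

| Exponent | Worst-case regret | Limiting classifier |
|---|---|---|
| $0<c\le 1/2$ | $\Theta(T)$ | maximum $\ell_\infty$-margin |
| $1/2<c\le 2/3$ | $\Theta(T^{3/2-c})$ | maximum $\ell_\infty$-margin, when the maximizer is unique |
| $2/3<c\le 1$ | $\Theta(T^{3/2-c})$ | can depend on $x_1$ and be arbitrarily poor |

The last row may be surprising. For $2/3<c<1$, the relative weight of the first gradient decays faster than every power of $t$, and yet the initial point is never forgotten.

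## 2 Related Work

Reddi, Kale and Kumar [3] obtained linear regret for Adam by mixing large and small gradients. Heilman and Mohanty [4] extended this to all constant $\beta_1,\beta_2$. Alacaoglu et al. [5] showed how to prove regret bounds with constant momentum. The auxiliary regret estimates in our Appendix B adapt the ideas of [3] and [5]. The rule $\beta_{2,t}=1-t^{-c}$ comes from Adafactor [6]. Zou et al. [7] proved convergence to stationarity for such rules when $c\le 2s$.

The limiting classifier is understood at the two ends of family (1). For AdaGrad, Gunasekar et al. [8] and Qian and Qian [9] showed that the accumulated squared gradients converge. The limiting direction is governed by their limit, and so may depend on the initialization. For Adam with constant $\beta_2\ge\beta_1$, Zhang, Zou and Cao [10] proved convergence to the maximum $\ell_\infty$-margin by comparing Adam with sign descent. Like [1] and [10], we add no stabilizing constant to $\sqrt{v_t}$. Such a constant changes the eventual bias; see Fan and Szepesvári [11].

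The closest work is that of Gronich and Vardi [12]. For Adam with fixed decay rates, they show that the learning rate schedule selects between two regimes. One has an $\ell_\infty$ bias. In the other, the re-scaling term freezes up to a scalar factor and the limit depends on the initialization. Our negative example uses the freezing mechanism of [8, 9, 12].

To our knowledge, the threshold in $\beta_{2,t}$ and the trade-off with regret are new. The main difficulty is the range $s<c\le(1+2s)/3$. There the typical update is much shorter than $\alpha_t$, so the comparison with sign descent is unavailable.

## 3 The Price of Forgetting

Fix $\beta_1\in[0,1)$. Let $z_1,\dots,z_N\in\mathbb R^d$ be data points multiplied by their labels. We run (1) without projection, with $g_t=\nabla L(x_t)$ and

$$
L(x)=\sum_{n=1}^N\ell(\langle z_n,x\rangle),\qquad \ell(u)=e^{-u}\quad\text{or}\quad \ell(u)=\log(1+e^{-u}).
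$$

We always assume that $g_1$ has no zero coordinate, so that (1) is well defined. The margin and its optimal value are

$$
M(x)=\min_n\langle z_n,x\rangle,\qquad M^*=\max_{\|u\|_\infty\le1}M(u).
$$

The data are separable if $M^*>0$. We say that a schedule *forgets its initialization* if, on every separable data set with a unique maximizer $u^*$, we have $x_t/\|x_t\|_\infty\to u^*$ from every initial point.

A schedule is *regular* if $\alpha_t$ and $\theta_t$ are non-increasing and $\inf_t\alpha_{2t}/\alpha_t>0$. The *power schedule* $(s,c)$ is given by $\alpha_t=\alpha t^{-s}$ and $\theta_t=t^{-c}$, with any $\alpha>0$. It is regular for $s\ge0$ and $c>0$.

The obstruction to forgetting is the convergence of a data-independent series:

$$
K=\sum_{t\ge1}\frac{b_{t+1}}{A_t^2},\qquad A_t=\sum_{k=1}^t\alpha_k\sqrt{B_k}.
$$

**Lemma 3.1.** *Put $\bar\theta_t=\max\{\theta_t,1/t\}$.*

*(a) If $B_t/t$ is non-increasing and $\alpha_t\ge\alpha/\sqrt t$, then $K\le\pi^2/(6\alpha^2)$.*

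*(b) If the schedule is regular and $\sum_t\bar\theta_t^3/\alpha_t^2<\infty$, then $K<\infty$.*

*Proof.* (a) For $k\le t$ we have $\alpha_k\sqrt{B_k}\ge\alpha\sqrt{B_t/t}$, so $A_t^2\ge\alpha^2tB_t$. Also $b_{t+1}\le B_t/t$. Hence the $t$-th term is at most $1/(\alpha t)^2$.

(b) For $t\ge3$, let $j=\lceil t/2\rceil$ and $n=\lceil1/\bar\theta_j\rceil\le j$. If $t-n<k\le t$, then $B_k/B_{t+1}\ge(1-\theta_j)^n$. This is bounded away from zero, because $n\theta_j\le2$ and $\theta_j\le\theta_2<1$. Regularity gives $\alpha_k\ge\alpha_{2j}\ge\alpha_j/C$. Thus $A_t\ge n\alpha_j\sqrt{B_{t+1}}/C$, and the $t$-th term is at most $C\bar\theta_j^3/\alpha_j^2$. Each $j$ arises from two values of $t$. ∎

Our first theorem needs no monotonicity.

**Theorem 3.2 (Permanent memory).** *Suppose that $\alpha_t$ is bounded, $\sum_t\alpha_t=\infty$ and $K<\infty$. For $0<\varepsilon<1$, take*

$$
z_1=(1,\varepsilon),\qquad z_2=(2,0),
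$$

*so that $u^*=(1,1)$ is the unique maximizer and $M^*=1+\varepsilon$. From every $x_1\in[0,\infty)^2$, the direction $x_t/\|x_t\|_\infty$ converges to $(\rho,1)$ for some $\rho\in[\varepsilon,1)$. With $w_1=\varepsilon x_{1,2}-x_{1,1}$, we always have $\rho\ge 1/(1+4e^{w_1})$, and*

$$
\rho=\varepsilon\quad\text{whenever}\quad w_1\ge\log\frac1\varepsilon+\frac{2K}{\varepsilon^2(1-\beta_1)^2}.
$$

The limiting margin is $\rho+\varepsilon$. It is nearly optimal from some initial points and equals $2\varepsilon$ from an open set of others. By Lemma 3.1(a), one such open set works simultaneously for all weight sequences allowed by the theorem of [1]. This holds both for $\alpha_t=\alpha/\sqrt t$ and for constant step sizes.

The next theorem shows that Lemma 3.1(b) locates the threshold exactly.

**Theorem 3.3 (Forgetting).** *Consider a power schedule with $0<s<1$, $0<c<2s$ and $3c\le1+2s$, and any separable data set. If $c\le s$, or if the maximizer $u^*$ is unique, then from every initial point*

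$$
\frac{M(x_t)}{\|x_t\|_\infty}\longrightarrow M^*.
$$

*In particular, the schedule forgets its initialization.*

The proof is in Appendix A.

**Corollary 3.4.** *For $1/4<s<1$ and $c>0$, the power schedule $(s,c)$ forgets its initialization if and only if $3c\le1+2s$.*

*Proof.* If $3c\le1+2s$, then $c<2s$ and Theorem 3.3 applies. Otherwise $3\min\{c,1\}-2s>1$, so Lemma 3.1(b) and Theorem 3.2 apply. ∎

We now turn to the regret $R_T=\sum_{t\le T}f_t(x_t)-\min_{x\in\mathcal F}\sum_{t\le T}f_t(x)$ of the projected algorithm. Let $R_T^*$ be its supremum over the linear losses $f_t(x)=g_tx$ with $|g_t|\le1$, on $\mathcal F=[0,1]$ and with $x_1=1/2$. Any general regret guarantee must bound $R_T^*$.

**Theorem 3.5 (The price of forgetting).**

*(a) Suppose that a regular schedule satisfies $R_T^*=O(T^{3/4}/\sqrt{\log T})$. Then the conclusions of Theorem 3.2 hold, so it does not forget its initialization. If $\alpha_t=\alpha t^{-s}$ with $0<s<1$, the same follows from $R_T^*=O(T^{(2+s)/3}/\sqrt{\log T})$.*

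*(b) For $1/4<s<1$, the power schedule with $c=(1+2s)/3$ forgets its initialization. It has $R_T=O(T^{(2+s)/3})$ for convex losses with uniformly bounded gradients on any compact convex set.*

Letting $s\downarrow1/4$ shows that the infimum of the achievable regret exponents is $3/4$. At $s=1/2$ the optimal exponent is $5/6$, and it is attained by $\beta_{2,t}=1-t^{-2/3}$.

*Proof.* (a) In both cases $R_T^*=o(T)$. Lemma B.1 then gives, for large $T$,

$$
\alpha_T\le C\,\frac{R_T^*}{T},\qquad \frac{\bar\theta_T}{\alpha_T}\le C\,\frac{R_T^*}{T}.
$$

The second inequality implies $T\alpha_T\to\infty$, so $\sum_t\alpha_t=\infty$. Moreover,

$$
\frac{\bar\theta_T^3}{\alpha_T^2}=\alpha_T\Big(\frac{\bar\theta_T}{\alpha_T}\Big)^3\le C\alpha_T\Big(\frac{R_T^*}{T}\Big)^3\le C\Big(\frac{R_T^*}{T}\Big)^4 .
$$

The last bound is summable in the first case, and the preceding bound is summable in the second. Lemma 3.1(b) gives $K<\infty$.

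(b) Apply Corollary 3.4 and Lemma B.2, noting that $1-s\le1+s-c=(2+s)/3$. ∎

## 4 Why Does NosAdam Remember?

Put $S_t=B_tv_t=\sum_{k\le t}b_kg_k^2$ and $\xi_t=x_{t+1}-x_t$. The early gradients keep a fixed share of $v_{t,i}$ exactly when $S_{t,i}$ stays bounded.

The following heuristic explains the cube in Lemma 3.1. Ignore momentum and suppose $1/t\ll\theta_t\ll\alpha_t$. The decay of $v_t$ raises the effective learning rate by a relative amount $\theta_t/2$ per step, and the loss falls at the same relative rate. The steps therefore have length of order $\theta_t$. The relative increment of $S_{t,i}$ is $\theta_t\xi_{t,i}^2/\alpha_t^2$, which is then of order $\theta_t^3/\alpha_t^2$. In other words, discounting the old gradients also shrinks the new ones.

The proof below does not use this heuristic.

### Proof of Theorem 3.2

Let $P_t=|\ell'(\langle z_1,x_t\rangle)|$ and $Q_t=|\ell'(\langle z_2,x_t\rangle)|$. Then $-g_t=(P_t+2Q_t,\ \varepsilon P_t)$, so both coordinates of $x_t$ increase.

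For $u\ge0$, both losses satisfy $\frac12e^{-u}\le|\ell'(u)|\le e^{-u}$ and $-1\le(\log|\ell'|)'(u)\le-\frac12$. With $w_t=\varepsilon x_{t,2}-x_{t,1}$, the first of these gives

$$
\varphi_t:=\frac{\varepsilon|g_{t,1}|}{|g_{t,2}|}=1+\frac{2Q_t}{P_t}\in[1+e^{w_t},\,1+4e^{w_t}]. \tag{2}
$$

*Step 1: $S_t$ converges.* For $i=1,2$ we have $|g_{t+1,i}|\le|g_{t,i}|e^{-\varepsilon\xi_{t,i}/2}$. All gradients have the same sign, so $|m_{t,i}|\ge(1-\beta_1)|g_{t,i}|$. With $k_0=\varepsilon(1-\beta_1)/2$, it follows that

$$
\frac1{|g_{t+1,i}|}\ge\frac1{|g_{t,i}|}+\frac{k_0\alpha_t\sqrt{B_t}}{\sqrt{S_{t,i}}}.
$$

Summing, and using that $S_{t,i}$ is non-decreasing, we get

$$
|g_{t+1,i}|\le\frac{\sqrt{S_{t,i}}}{k_0A_t},\qquad S_{t+1,i}\le S_{t,i}\Big(1+\frac{b_{t+1}}{k_0^2A_t^2}\Big). \tag{3}
$$

Hence $S_{\infty,i}\le e^{K/k_0^2}S_{1,i}$. Define $\rho_0=\varepsilon^{-1}\sqrt{S_{\infty,2}/S_{\infty,1}}$. By (2),

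$$
0<\rho_0<1,\qquad \rho_0\le \frac{e^{K/(2k_0^2)}}{\varphi_1}\le e^{K/(2k_0^2)-w_1}. \tag{4}
$$

*Step 2: the direction converges.* We have $A_t\to\infty$, and Kronecker's lemma applied to $K$ gives $B_{t+1}/A_t^2\to0$. Since $\alpha_t$ is bounded, $A_{t+1}/A_t\to1$.

By (3), $A_t|g_{t,i}|$ is bounded. The momentum recursion then shows that $A_t|m_{t,i}|$ is bounded. Therefore $\xi_t=O((A_t-A_{t-1})/A_t)\to0$, and so $g_{t-1,i}/g_{t,i}\to1$. The recursion

$$
\frac{m_{t,i}}{g_{t,i}}-1=\beta_1\Big(\frac{g_{t-1,i}}{g_{t,i}}\cdot\frac{m_{t-1,i}}{g_{t-1,i}}-1\Big)
$$

now gives $m_{t,i}/g_{t,i}\to1$. Consequently,

$$
\frac{\xi_{t,1}}{\xi_{t,2}}=(1+o(1))\rho_0\varphi_t,\qquad w_{t+1}-w_t=\xi_{t,2}\big(\varepsilon-(1+o(1))\rho_0\varphi_t\big). \tag{5}
$$

The increments of $w_t$ tend to zero and are negative when $t$ and $w_t$ are large. Thus $w_t$ is bounded above, and $\xi_{t,1}=O(\xi_{t,2})$. Since $Q_t\to0$ by (3), we have $x_{t,1}\to\infty$, and hence also $x_{t,2}\to\infty$.

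If $\rho_0>\varepsilon$, then (5) gives $w_t\to-\infty$. Thus $\varphi_t\to1$ and $x_{t,1}/x_{t,2}\to\rho_0$.

If $\rho_0\le\varepsilon$, fix $\eta>0$. By (2) and (5), $w_{t+1}-w_t\ge-\eta\xi_{t,2}$ whenever $t$ is large and $w_t$ is sufficiently negative. Hence $w_t\ge-C_\eta-\eta x_{t,2}$. As $\eta$ is arbitrary, $w_t/x_{t,2}\to0$, that is, $x_{t,1}/x_{t,2}\to\varepsilon$.

So the direction converges, with $\rho=\max\{\rho_0,\varepsilon\}$. The condition for $\rho=\varepsilon$ follows from (4).

*Step 3: the lower bound on $\rho$.* Let $\rho_1=1/(1+4e^{w_1})$. We may assume $\rho_1>\varepsilon$. Suppose $w_k\le w_1$ for all $k\le t$. Then $1\le\varphi_k\le1/\rho_1$ for these $k$, so

$$
\varepsilon|m_{t,1}|\ge|m_{t,2}|,\qquad \sqrt{S_{t,2}}\ge\varepsilon\rho_1\sqrt{S_{t,1}}.
$$

This gives $\xi_{t,1}/\xi_{t,2}\ge\rho_1>\varepsilon$, and so $w_{t+1}<w_t$. By induction these inequalities hold for all $t$, and $\rho_0\ge\rho_1$. ∎

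The same proof allows time-varying momentum $0\le\beta_{1,t}\le\beta_1$, as in the theorem of [1].

## 5 Discussion

The sensitivity to initialization reported in [1] cannot be tuned away within regular schedules while keeping $O(\sqrt T)$ regret. There are schedules that forget the initial point and still have sublinear regret, but their regret exponent cannot be below $3/4$.

Several cases remain open. Theorem 3.3 treats only power schedules with $c<2s$, which excludes constant step sizes and the endpoint $(s,c)=(1/4,1/2)$. For $c>s$ it also needs a unique maximizer. The lower bound in Theorem 3.5 does not cover irregular schedules, such as restarts, or weights chosen from the data. Within the update (1), these are the remaining ways in which one might combine $O(\sqrt T)$ regret with forgetting.

## Appendix A. Convergence to the Maximum Margin

### Proof of Theorem 3.3

Replacing $(z_n,x_t,\alpha)$ by $(z_n/M^*,M^*x_t,M^*\alpha)$ preserves (1), so we assume $M^*=1$. Constants may depend on the data, the initial point, $\beta_1$ and the schedule, and may change from line to line. All estimates are for $t\ge t_0$ with $t_0$ large, and sums over time start at $t_0$.

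The hypotheses imply $c<1$. Put

$$
a_t=\frac{\alpha_t}{\sqrt{\theta_t}},\qquad \omega_t=t^{-\tau},\qquad \tau=\min\{s-c/2,\ c/2,\ 1-c\}>0.
$$

Then $a_t$ decreases, and $a_t$, $\sqrt{\theta_t}$ and $1/(t\theta_t)$ are all $O(\omega_t)$.

We write $X_t\preceq Y_t$ if the partial sums of $X_t-Y_t$ are bounded above. This relation is additive and transitive. By Abel summation, it is preserved when both sides are multiplied by a non-negative, non-increasing sequence.

As in [10], let $G(x)=\sum_n|\ell'(\langle z_n,x\rangle)|$. Both losses satisfy $0\le\ell''\le|\ell'|\le\ell$. Hence $\log L$ and $\log G$ are Lipschitz and, for any maximizer $u^*$,

$$
G\le L,\qquad \|\nabla L\|+\|\nabla^2L\|\le CG,\qquad \|\nabla L\|_1\ge-\langle\nabla L,u^*\rangle\ge G. \tag{6}
$$

Define the momentum-free step and the relative increments of $S_t$ by

$$
p_t=-\alpha_t\frac{g_t}{\sqrt{v_t}},\qquad \delta_{t,i}=\frac{p_{t,i}^2}{a_t^2}=1-\frac{S_{t-1,i}}{S_{t,i}}\in[0,1),\qquad \delta_t=\sum_i\delta_{t,i}.
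$$

We first remove the momentum, using the standard auxiliary sequence $y_t=x_t+\frac{\beta_1}{1-\beta_1}\xi_{t-1}$ (see, for example, [13]).

**Lemma A.1.** *There are non-negative numbers $e_t=O(a_t)$ with $e_t\preceq Ca_t(\delta_t+\theta_t^2)$ such that*

$$
\|y_{t+1}-y_t-p_t\|\le Ce_t,\qquad \|y_t-x_t\|^2+\|y_{t+1}-x_t\|^2\le Ca_te_t .
$$

**Proof of Lemma A.1.** We have $\xi_{t,i}=\beta_1\nu_{t,i}\xi_{t-1,i}+(1-\beta_1)p_{t,i}$, where

$$
\nu_{t,i}=\frac{\alpha_t}{\alpha_{t-1}}\sqrt{\frac{1-\delta_{t,i}}{1-\theta_t}}\le1+o(1),\qquad |\nu_{t,i}-1|\le C(\theta_t+\delta_t).
$$

Let $h_t=\|\xi_t\|_2/a_t$ and $\bar\beta=(1+\beta_1)/2$. Then $h_t\le\bar\beta h_{t-1}+\sqrt{\delta_t}$, so $h_t$ is bounded. By convexity, $h_t^2\le\bar\beta h_{t-1}^2+\delta_t/(1-\bar\beta)$, which gives $h_{t-1}^2\preceq C\delta_t$.

Set $e_t=a_t(\delta_t+h_{t-1}^2+\theta_t^2)$. It satisfies the two stated bounds on $e_t$. The first displayed inequality of the lemma follows from

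$$
(y_{t+1}-y_t-p_t)_i=\frac{\beta_1}{1-\beta_1}(\nu_{t,i}-1)\xi_{t-1,i}.
$$

The second follows from the first, together with $\|y_t-x_t\|\le Ca_th_{t-1}$ and $\|p_t\|_2^2=a_t^2\delta_t$. ∎

Write $L_t=L(y_t)$ and $G_t=G(x_t)$. By Lemma A.1, the ratios $L_{t+1}/L_t$, $G_{t+1}/G_t$ and $L(x_t)/L_t$ are $1+O(a_t)$. In particular, $G_t\le CL_t$.

Next we add a multiple of $\|\sqrt{v_t}\|_1$ to the loss. Lyapunov functions of this shape have been used for RMSProp; see [14]. Put

$$
H_t=\sum_i\sqrt{S_{t,i}},\quad \kappa_t=\frac{2\alpha_t}{\theta_t\sqrt{B_t}},\quad U_t=\kappa_{t-1}H_{t-1},\quad E_t=L_t+U_t,\quad r_t=\frac{L_t}{E_t}\in(0,1).
$$

The relative decrease of $\kappa_t$ is

$$
\zeta_t=1-\frac{\kappa_t}{\kappa_{t-1}}=1-(1-1/t)^{s-c}\sqrt{1-\theta_t}=\frac{\theta_t}2\,(1+O(\omega_t)).
$$

**Lemma A.2.**

$$
E_{t+1}\le E_t-\zeta_tU_t+Ce_tG_t, \tag{7}
$$

$$
L_{t+1}\le L_t-\frac{2a_t^2G_t^2}{U_{t+1}}+Ce_tG_t. \tag{8}
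$$

**Proof of Lemma A.2.** Let $D_t=-\langle g_t,p_t\rangle=\alpha_t\sum_ig_{t,i}^2/\sqrt{v_{t,i}}$. Expanding $L$ around $x_t$ and using (6) and Lemma A.1 gives

$$
L_{t+1}=L_t-D_t+O(e_tG_t).
$$

By Cauchy–Schwarz, $D_t\ge\alpha_t\|g_t\|_1^2/\sum_i\sqrt{v_{t,i}}\ge2a_t^2G_t^2/U_{t+1}$. This proves (8).

For (7), use $1-\sqrt{1-\delta}\le(\delta+\delta^2)/2$ on $[0,1]$ and the identity $\kappa_t\sqrt{S_{t,i}}\,\delta_{t,i}/2=|g_{t,i}p_{t,i}|$. They give

$$
\kappa_t(H_t-H_{t-1})\le\sum_i|g_{t,i}p_{t,i}|(1+\delta_{t,i})\le D_t+Ca_t\delta_tG_t\le D_t+Ce_tG_t.
$$

Add this to the expansion of $L_{t+1}$, and note that $\kappa_tH_{t-1}=(1-\zeta_t)U_t$. ∎

The energy $E_t$ controls the growth of each coordinate of $S_t$, and with it the errors.

**Lemma A.3.** *For every $i$,*

$$
\delta_{t,i}\preceq(1+C\omega_t)\theta_tr_t+Ce_t,\qquad e_t+e_{t-1}\preceq Ca_t(\theta_tr_t+\theta_t^2).
$$

**Proof of Lemma A.3.** Since $\delta_{t,i}\le\log(S_{t,i}/S_{t-1,i})$ and $\sqrt{S_{T,i}}\le E_{T+1}/\kappa_T$, we have

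$$
\sum_{t\le T}\delta_{t,i}\le C+2\log(E_{T+1}/\kappa_T).
$$

By (7),

$$
\frac{E_{t+1}/\kappa_t}{E_t/\kappa_{t-1}}\le1+\frac{\zeta_tr_t+Ce_t}{1-\zeta_t}.
$$

Taking logarithms and summing proves the first relation.

Summing that relation over $i$ and using Lemma A.1 gives $\delta_t\preceq C\theta_tr_t+Ca_t(\delta_t+\theta_t^2)$. Since $a_t\to0$, we obtain $\delta_t\preceq C(\theta_tr_t+\theta_t^2)$. Multiply by $a_t$, apply Lemma A.1 again, and note that $e_{t-1}\preceq e_t$. ∎

**Lemma A.4.** *We have $G_t\ge(1-C\omega_t)L_t$ and $-\log L_t\le M(y_t)+C$.*

**Proof of Lemma A.4.** For the exponential loss, $G=L$ and $-\log L\le M$, so both claims are immediate.

For the logistic loss, $|\ell'|=1-e^{-\ell}$. Hence $L/(1+L)\le G\le\min\{L,N\}$. Also $e^{-M}\le e^L-1$. It therefore suffices to show that $L_t=O(\omega_t)$.

Let $E_t'=E_t+L_{t-1}$, which is comparable to $E_t$. Add (7) at time $t$ to (8) at time $t-1$. The AM–GM inequality and $a_t\sqrt{\theta_t}=\alpha_t$ give

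$$
E_{t+1}'-E_t'\le-\frac{\theta_tU_t+\alpha_tG_t}{C}+C(e_t+e_{t-1})G_t.
$$

The function $\Phi(u)=u+\log u$ is concave, and $\Phi'(E_t')$ is comparable to $1/\min\{1,E_t\}$. Moreover, $G_t$ is comparable to $\min\{1,L_t\}$, and $r_t\le\min\{1,L_t\}/\min\{1,E_t\}\le1$. Thus

$$
\Phi(E_{t+1}')-\Phi(E_t')\le-\frac{\theta_t(1-r_t)+\alpha_tr_t}{C}+C(e_t+e_{t-1}).
$$

The error bound in Lemma A.3 is a multiple of $\sqrt{\theta_t}\,\alpha_tr_t+\alpha_t\theta_t^{3/2}$, which is $o(\theta_t(1-r_t)+\alpha_tr_t)$. Summing, we get

$$
\log L_{T+1}\le\Phi(E_{T+1}')\le C-\frac1C\sum_{t\le T}\min\{\alpha_t,\theta_t\}.
$$

Since $s,c<1$, the loss decays faster than every power of $t$. ∎

Now let $\mu_t>0$ solve $\mu_t(2+\mu_t)=\theta_t^2/\alpha_t^2$, and define

$$
\sigma_t=a_t^2\mu_t,\qquad \lambda_t=a_t^2\mu_t^2,\qquad F_t=\frac{\lambda_t+\theta_tr_t}{\mu_t}\ge\sigma_t.
$$

One can think of $\sigma_t$ as the speed of the iterates and of $\lambda_t$ as the growth rate of $\log S_t$. These quantities satisfy $2\sigma_t+\lambda_t=\theta_t$ and $\sigma_t^2=a_t^2\lambda_t$. In particular, $a_t\mu_t\le\sqrt{\theta_t}$ and $\theta_t^2\le C\lambda_t$.

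**Lemma A.5.** *For every $i$,*

$$
e_t+e_{t-1}\preceq C\omega_tF_t, \tag{9}
$$

$$
\lambda_t+\delta_{t,i}\preceq(1+C\omega_t)\mu_tF_t, \tag{10}
$$

$$
(1-C\omega_t)F_t\preceq2\big(M(y_{t+1})-M(y_t)\big). \tag{11}
$$

**Proof of Lemma A.5.** Lemma A.3 gives $e_t+e_{t-1}\preceq Ca_t\mu_tF_t$. This yields (9), since $a_t\mu_t=O(\omega_t)$. Together with the first relation of Lemma A.3 it yields (10), since $a_t=O(\omega_t)$.

Let $\chi_t=-\log E_t-\log L_{t-1}$. By Lemma A.4, $\chi_t\le2M(y_t)+C$. Using $-\log u\ge1-u$, (7), (8) and Lemma A.4, we get

$$
\chi_{t+1}-\chi_t\ge(1-C\omega_t)\Big[\frac{\theta_t}2(1-r_t)+\frac{2a_t^2r_t}{1-r_t}\Big]-C(e_t+e_{t-1}).
$$

Put $k=(2+\mu_t)(1-r_t)/2$. Substituting $\theta_t=a_t^2\mu_t(2+\mu_t)$ shows that the bracket equals

$$
F_t+a_t^2(2+\mu_t)\big(k+k^{-1}-2\big)\ge F_t.
$$

Summing over $t$ and using (9) proves (11). ∎

We return to the theorem. In both cases below, $\|y_t\|\to\infty$. Since $x_t-y_t\to0$, it suffices to treat $y_t$.

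**Case 1: $c\le s$.** Here $1/\mu_t$ is non-increasing. Also $\sigma_t$ is comparable to $\alpha_t$, so $\sum_tF_t=\infty$. By AM–GM and (10),

$$
2|p_{t,i}|\le\frac{\lambda_t+\delta_{t,i}}{\mu_t}\preceq(1+C\omega_t)F_t.
$$

With Lemma A.1 and (9), this gives $2\|y_{T+1}\|_\infty\le(1+o(1))\sum_{t\le T}F_t$. On the other hand, (11) gives $2M(y_{T+1})\ge(1-o(1))\sum_{t\le T}F_t$. So the normalized margin tends to $1$. If $u^*$ is unique, compactness gives convergence in direction.

**Case 2: $c>s$ and $u^*$ is unique.** Now $\mu_t$ decreases to zero, $\sigma_t\sim\theta_t/2$, and $\lambda_t$ is comparable to $t^{2s-3c}$.

Let $I=\{i:|u_i^*|=1\}$. The Goldman–Tucker theorem [15] states that a solvable linear program has an optimal primal–dual pair in which an inequality has a positive multiplier exactly when it is active. Apply it to the problem of maximizing $m$ subject to $m\le\langle z_n,u\rangle$ and $-1\le u_i\le1$. The primal solution must be $u^*$, so we obtain a point $q$ in the convex hull of the $z_n$ with

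$$
\|q\|_1=1,\qquad q_iu_i^*>0\ \ (i\in I),\qquad q_i=0\ \ (i\notin I).
$$

Since $M(y)\le\langle q,y\rangle$, relation (11), Lemma A.1 and (9) give

$$
(1-C\omega_t)F_t\preceq2\langle q,p_t\rangle. \tag{12}
$$

We average (10) with the weights $|q_i|$. This step resembles the entropy arguments used for Physarum dynamics and reweighted least squares [16]. Setting

$$
W_t=\sum_{i\in I}|q_i|\,\frac{(p_{t,i}-\sigma_tu_i^*)^2}{a_t^2},
$$

we obtain

$$
2\mu_t\langle q,p_t\rangle+W_t=\sum_i|q_i|(\lambda_t+\delta_{t,i})\preceq(1+C\omega_t)\mu_tF_t.
$$

Since $\mu_t$ decreases, we may multiply (12) by $\mu_t$ and add. The leading terms cancel, leaving $W_t\preceq C\omega_t\mu_tF_t$.

By Cauchy–Schwarz, $2\mu_t\langle q,p_t\rangle\le2\lambda_t+2\sqrt{\lambda_tW_t}\le3\lambda_t+W_t$. So (12) also gives $\mu_tF_t\preceq6\lambda_t+2W_t$. Hence $W_t\preceq C\omega_t(\lambda_t+W_t)$, and since $\omega_t\to0$,

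$$
W_t\preceq C\omega_t\lambda_t. \tag{13}
$$

It follows that $\sum_{t=T}^{2T}W_t=o(T\lambda_T)$:

- If $3c<1+2s$, then $T\lambda_T\to\infty$ and $\sum_{t\le2T}\omega_t\lambda_t=o(T\lambda_T)$.
- If $3c=1+2s$, then $T\lambda_T$ is bounded below and $\sum_t\omega_t\lambda_t<\infty$. So $\sum_tW_t<\infty$, and its tails tend to zero.

For $i\in I$, Cauchy–Schwarz now gives

$$
\sum_{t=T}^{2T}|p_{t,i}-\sigma_tu_i^*|\le Ca_T\Big(T\sum_{t=T}^{2T}W_t\Big)^{1/2}=o(T\sigma_T).
$$

Put $\Sigma_T=\sum_{t\le T}\sigma_t$. Summing over dyadic blocks, we get $\sum_{t\le T}p_{t,i}=(u_i^*+o(1))\Sigma_T$ for $i\in I$. By (12), $\sum_{t\le T}F_t=O(\Sigma_T)$. Therefore $\sum_{t\le T}e_t=o(\Sigma_T)$ by (9), and $\sum_{t\le T}\theta_tr_t\le\sum_{t\le T}\mu_tF_t=o(\Sigma_T)$.

By Lemma A.4 and (7), and because $\zeta_t\sim\sigma_t$,

$$
M(y_{T+1})\ge-\log E_{T+1}-C\ge\sum_{t\le T}\big(\zeta_t(1-r_t)-Ce_t\big)-C=(1-o(1))\Sigma_T.
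$$

Thus $u_T=y_{T+1}/\Sigma_T$ satisfies $\liminf M(u_T)\ge1$. By Lemma A.1 it also satisfies $u_{T,i}\to u_i^*$ for $i\in I$.

Suppose that $\|u_T-u^*\|_\infty\ge\eta>0$ along a subsequence. We may assume $\eta\le1-|u_i^*|$ for all $i\notin I$. Take the point at $\ell_\infty$-distance $\eta$ from $u^*$ on the segment $[u^*,u_T]$, and let $u'$ be a limit point of these points. Then $u'\ne u^*$, and $u'$ agrees with $u^*$ on $I$, so $\|u'\|_\infty\le1$. By concavity, $M(u')\ge1$. This contradicts uniqueness. Hence $u_T\to u^*$, which proves the theorem. ∎

## Appendix B. Regret Estimates

**Lemma B.1.** *For a regular schedule and large $T$, we have $R_T^*\ge T\alpha_T/C$. If $\alpha_t\to0$, then also $R_T^*\ge T\min\{1,\bar\theta_T/\alpha_T\}/C$.*

**Proof of Lemma B.1.** We use three gradient sequences, each padded with zeros up to time $T$. Choose $C_0\ge1$, independent of $T$, with $\alpha_t\le C_0\alpha_T$ for $t\ge T/2$.

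*First sequence.* Play $g_t=(-1)^{t-1}$ for an even number of rounds. Then $v_t=1$ and

$$
m_tg_t=\frac{1-\beta_1}{1+\beta_1}\big(1-(-\beta_1)^t\big)\ge(1-\beta_1)^2.
$$

For odd $t$, the preceding step (or $x_1=1/2$) ensures $x_t\ge\min\{\frac12,(1-\beta_1)^2\alpha_t\}$. So $x_t-x_{t+1}$ is at least this amount. This difference is the regret of the pair of rounds against every comparator. Summing gives $R_T^*\ge T\alpha_T/C$.

The other two sequences start with $T_0=2\lceil T/4\rceil$ of these rounds, which contribute non-negative regret.

*Second sequence.* After the start, one endpoint of $[0,1]$ is at distance at least $1/2$ from the iterate. Play the constant gradient $\pm1$ for which this endpoint is optimal. Each step has length at most $C_0\alpha_T$, so the distance stays at least $1/4$ for $\min\{T-T_0,\lceil1/(4C_0\alpha_T)\rceil\}$ rounds. Hence

$$
R_T^*\ge\min\{T,1/\alpha_T\}/C. \tag{14}
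$$

It remains to prove $R_T^*\ge T\min\{1,\theta_T/\alpha_T\}/C$. By (14), we may assume that $T\min\{\alpha_T,\theta_T\}$ exceeds a large constant.

*Third sequence.* Put $\epsilon_0=1/(120C_0)$, and choose an even $n=O(1/\theta_T)$ with $(1-\theta_T)^n\le\epsilon_0^2$. All gradients below have magnitude $\epsilon_0$ or $1$, so $\epsilon_0^2\le v_t\le1$ and every step has length $O(\alpha_T)$. We measure regret against the point $0$, and repeat the following cycle as often as it fits.

1. Alternate $\pm\epsilon_0$ for $n$ rounds. Afterwards $v_t\le2\epsilon_0^2$.

2. Play $-\epsilon_0$ for $\lceil2/\alpha_T\rceil$ rounds. After a bounded number of them, $m_t\le-0.9\epsilon_0$, so each unprojected step moves right by at least $0.6\alpha_T$. For large $T$, the phase therefore ends at $x=1$. Its regret is at least $-3\epsilon_0/\alpha_T$.

3. Alternate $\pm1$ for $n$ rounds. During this phase, $\alpha_t/\sqrt{v_t}$ is non-increasing and $O(\alpha_T)$. Sums of $m_t$ over subintervals are bounded, because $m_t=g_t-\frac{\beta_1}{1-\beta_1}(m_t-m_{t-1})$. Abel summation from the last visit to $1$ gives $x_t\ge1-O(\alpha_T)\ge3/4$. Afterwards $v_t\ge1/4$.

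4. Play $+1$ for $\lfloor1/(8C_0\alpha_T)\rfloor$ rounds. Each step has length at most $2C_0\alpha_T$, so $x_t\ge1/2$ throughout. The regret is at least $1/(20C_0\alpha_T)$.

Phases 2 and 4 together contribute at least $1/(40C_0\alpha_T)$ per cycle. Each pair of rounds in phases 1 and 3 contributes $g_t(x_t-x_{t+1})\ge-C\alpha_T$. At least $T\min\{\alpha_T,\theta_T\}/C$ cycles fit, so

$$
R_T^*\ge T\min\{1,\theta_T/\alpha_T\}/C-CT\alpha_T.
$$

By the first sequence, $T\alpha_T\le CR_T^*$, so the last term can be moved to the left side. ∎

**Lemma B.2.** *Consider a power schedule with $0<s<1$ and $s\le c\le1$. Let the losses be convex with $\|g_t\|_\infty\le G_\infty$, on a compact convex set of $\ell_\infty$-diameter $D_\infty$. Then $R_T=O(T^{1-s}+T^{1+s-c})$.*

**Proof of Lemma B.2.** Following [5], for any feasible $x$ write

$$
\sum_{t\le T}\langle g_t,x_t-x\rangle=\sum_{t\le T}\langle m_t,x_t-x\rangle+\frac{\beta_1}{1-\beta_1}\Big(\langle m_T,x_T-x\rangle+\sum_{t<T}\langle m_t,x_t-x_{t+1}\rangle\Big).
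$$

Let $\eta_{t,i}=\alpha_t/\sqrt{v_{t,i}}$ and $\eta_{0,i}^{-1}=0$. Non-expansiveness of the weighted projection gives $\langle m_t,x_t-x_{t+1}\rangle\le\sum_i\eta_{t,i}m_{t,i}^2$ and

$$
2\langle m_t,x_t-x\rangle\le\sum_i\Big(\frac{(x_t-x)_i^2-(x_{t+1}-x)_i^2}{\eta_{t,i}}+\eta_{t,i}m_{t,i}^2\Big).
$$

Therefore

$$
R_T\le C+\frac{D_\infty^2}2\sum_{i,t}\big(\eta_{t,i}^{-1}-\eta_{t-1,i}^{-1}\big)_++C\sum_{i,t}\eta_{t,i}m_{t,i}^2 .
$$

Fix a coordinate and drop its index. Since $\sqrt{v_t}\ge(1-\theta_t)\sqrt{v_{t-1}}$, the sequence $\eta_t^{-1}$ decreases by at most $G_\infty\theta_t/\alpha_t$ at step $t$. Its total increase is thus at most

$$
\frac{G_\infty}{\alpha_T}+G_\infty\sum_{t\le T}\frac{\theta_t}{\alpha_t}=O(T^{1+s-c}).
$$

Next, $m_t^2\le\beta_1m_{t-1}^2+g_t^2$, and for $t\ge2$ we have $\eta_t/\eta_{t-1}\le(1-\theta_t)^{-1/2}\to1$. Hence $\sum_t\eta_tm_t^2\le C\sum_t\eta_tg_t^2$. Finally, with $v_0=0$,

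$$
\eta_tg_t^2=\frac{\alpha_t}{\theta_t}\cdot\frac{v_t-(1-\theta_t)v_{t-1}}{\sqrt{v_t}}\le\frac{2\alpha_t}{\theta_t}\big(\sqrt{v_t}-\sqrt{v_{t-1}}\big)+2G_\infty\alpha_t.
$$

Since $\alpha_t/\theta_t$ is non-decreasing, the sum of these terms is at most $2G_\infty\big(\alpha_T/\theta_T+\sum_{t\le T}\alpha_t\big)=O(T^{1-s})$. ∎
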